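# Bodies of Constant Width and Boundedness of the Block-Iterative Method for Inconsistent Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the block-iterative method for the split common fixed point problem supposes that a solution exists. We ask for which fixed point sets the iterates remain bounded, whatever quasi-nonexpansive operators with these fixed point sets are applied. We suppose that the sets are bounded, that those in the image space meet the range of the linear operator, and that this operator is injective or has rank at least the number of sets. We prove that the iterates are always bounded if and only if there is a body of constant width each diameter of which meets every constraint set. Otherwise, for any intermittent control, suitable continuous cutters satisfying the demi-closedness principle generate a sequence growing like $\sqrt k$, which is the fastest possible order. If the number of sets does not exceed the dimension, the criterion reduces to consistency. In the plane it means that the sets intersect pairwise. In $\mathbb R^n$, $n\ge3$, it cannot be checked on subfamilies of any fixed size.

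## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set which a linear operator maps into a second convex set. Byrne's $CQ$-method [2] solves it by means of metric projections. Censor and Segal [3] described the sets as fixed point sets and obtained the split common fixed point problem (SCFPP). In their method, and in those of Moudafi [4] and of Wang and Xu [5], the projections give way to quasi-nonexpansive operators. Cegielski [6] united these methods in one block-iterative procedure and proved its weak convergence in the consistent case. Strong and linear convergence of $CQ$-type methods under regularity assumptions was obtained in [7].

Once the demi-closedness principle holds, the theorem of [6] depends only on the fixed point sets and not on the operators chosen to represent them. It is natural to ask what remains of this independence when there is no solution. The least one can require of a method is that it does not run off to infinity. This leads to the following question.

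*For which families of sets are the iterates bounded for all quasi-nonexpansive operators having these fixed point sets?*

Boundedness without consistency has a long history [10–16], recalled in Sect. 3. These results concern metric projections onto sets of a special form. To our knowledge, the question above has not been considered.

One might expect that consistency is necessary. For bounded sets, and under mild conditions on the linear operator, we show that this is true if the number of sets does not exceed the dimension, and false in general. For instance, the three sides of a triangle in the plane always give bounded iterates, whereas the four facets of a regular tetrahedron in $\mathbb R^3$ do not. The exact condition is that some body of constant width has the property that each of its diameters meets each of the sets. A common point corresponds to a ball, and the sides of an equilateral triangle correspond to the Reuleaux triangle. If the condition fails, the worst-case growth of the iterates is of the exact order $\sqrt k$.

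Section 2 collects the tools, and Sect. 3 describes the method and earlier results. In Sect. 4 we give a dual form of the condition in terms of closed curves on the unit sphere. The main result is Theorem 5.2 in Sect. 5. The examples in Sect. 6 show that in $\mathbb R^n$, $n\ge 3$, the condition is not determined by the intersection pattern of the sets and admits no Helly-type theorem.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space with unit sphere $\mathbb S$ and closed balls $B(x,\rho)$. For a nonempty closed convex set $C$ we denote by $P_C$ the metric projection and by $\sigma_C(u):=\sup_{z\in C}\langle u,z\rangle$ the support function.

An operator $S:\mathcal H\to\mathcal H$ with $\operatorname{Fix}S\neq\emptyset$ is *quasi-nonexpansive* (QNE) if $\|Sx-z\|\le\|x-z\|$, and is a *cutter* if $\langle x-Sx,z-Sx\rangle\le0$, for all $x\in\mathcal H$ and $z\in\operatorname{Fix}S$. It satisfies the *demi-closedness* (DC) *principle* if $x^k\rightharpoonup x$ and $Sx^k-x^k\to0$ imply $x\in\operatorname{Fix}S$. Cutters are QNE, and $P_C$ is a cutter satisfying the DC principle; see [17].

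Let $S$ be QNE, $\varepsilon\in\,]0,1[$, $\lambda\in[0,1-\varepsilon]$ and $y:=x+\lambda(Sx-x)$. For $z\in\operatorname{Fix}S$ we have $\|y-z\|^2\le\|x-z\|^2-\lambda(1-\lambda)\|Sx-x\|^2$, and hence

$$\|y-z\|^2\le\|x-z\|^2-\alpha\|y-x\|^2,\qquad \alpha:=\frac{\varepsilon}{1-\varepsilon}. \tag{1}$$

We need two known facts.

**Lemma 2.1** ([6, Lemma 4.1]) *Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator and let $T$ be QNE on $\mathcal H_2$ with $A^{-1}(\operatorname{Fix}T)\ne\emptyset$. Then $\mathrm{Id}+\|A\|^{-2}A^*(T-\mathrm{Id})A$ is QNE and its fixed point set is $A^{-1}(\operatorname{Fix}T)$.*

**Lemma 2.2** ([18, Theorems VI.1.3.5 and VI.4.4.2]) *Let $g_t:\mathbb R^n\to\mathbb R$ be convex and differentiable, where $t$ runs over a compact set, and let $g_t(x)$ and $\nabla g_t(x)$ be continuous in $(t,x)$. Suppose that $g:=\max_t g_t$ takes a negative value. Then every outer normal to $\{g\le0\}$ at a boundary point $x$ is a nonnegative combination of finitely many gradients $\nabla g_t(x)$ with $g_t(x)=0$.*

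A bounded closed convex set $W\subseteq\mathcal H$ is a *body of constant width* $d>0$ if $\sigma_W(e)+\sigma_W(-e)=d$ for all $e\in\mathbb S$. Any two points of $W$ are then at distance at most $d$. If $a$ maximizes and $b$ minimizes $\langle e,\cdot\rangle$ on $W$, then $\langle e,a-b\rangle=d\ge\|a-b\|$, so $a-b=de$. In particular, the maximizer is unique, and we denote it by $a_W(e)$. The segments $a_W(e)-[0,d]e$, $e\in\mathbb S$, are the *diameters* of $W$.

**Definition 2.1** A family of subsets of $\mathcal H$ has the *constant width* (CW) *property* if there is a body of constant width each diameter of which meets every member of the family.

**Example 2.1** Sets with a common point $z$ have the CW property, with $W=B(z,1)$. The three sides of an equilateral triangle in $\mathbb R^2$ have no common point, but they have the CW property too. Indeed, each diameter of the associated Reuleaux triangle starts at a vertex and meets the opposite side.

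## 3 Block-Iterative Method and Known Boundedness Results

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $C_1,\dots,C_p\subseteq\mathcal H_1$ and $Q_1,\dots,Q_r\subseteq\mathcal H_2$ be closed convex sets, where $p\ge1$ and $r\ge0$. Let $U_i$ and $T_j$ be QNE operators with $\operatorname{Fix}U_i=C_i$ and $\operatorname{Fix}T_j=Q_j$. The SCFPP is to find a point of

$$F:=\bigcap_{i=1}^pC_i\cap\bigcap_{j=1}^rA^{-1}(Q_j).$$

For $r=0$ this is the common fixed point problem, and we then take $A=\mathrm{Id}$. Put $m:=p+r$ and $L:=\{1,\dots,m\}$. The method of [6, (40)] is

$$x^{k+1}=x^k+\lambda_k\Big(\sum_{i=1}^p\omega_i^k(U_ix^k-x^k)+\sum_{j=1}^r\frac{\omega_{p+j}^k}{\|A\|^2}A^*(T_jAx^k-Ax^k)\Big), \tag{2}$$

where $\omega_l^k\ge0$ and $\sum_{l\in L}\omega_l^k=1$. Let $L_k:=\{l:\omega_l^k>0\}$. We call the parameters *admissible* if there are $\varepsilon,\delta>0$ and $s\ge1$ such that, for all $k$,

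$$\lambda_k\in[\varepsilon,1-\varepsilon],\qquad \omega_l^k\ge\delta\ \text{ for }l\in L_k,\qquad L_k\cup\dots\cup L_{k+s-1}=L.$$

The last condition says that the control is *intermittent*. By [6, Corollary 5.1], if the parameters are admissible, the operators satisfy the DC principle and $F\ne\emptyset$, then $x^k$ converges weakly to a point of $F$.

For $F=\emptyset$, the $CQ$-method and its simultaneous version with metric projections converge weakly to a minimizer of a proximity function, if one exists [2,8,9]. For projections applied in an arbitrary order there is a series of boundedness theorems. Block and Levin [10] treated inconsistent systems of linear inequalities. Aharoni, Duchet and Wajnryb [11] and Meshulam [12] treated finitely many affine subspaces of $\mathbb R^n$. Bauschke and Tung extended this to relaxed projections onto polyhedra [13] and onto innately regular families of affine subspaces [14] in Hilbert spaces. Reem and Censor [15] added perturbations and string averaging. Examples of unbounded sequences of projections onto unbounded convex sets can be found in [13].

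Closest to our question is a theorem of Bárány, Goodman and Pollack [16]. It states that successive projections onto a possibly infinite family of pairwise nonparallel lines in the plane are bounded if the intersection points of the lines form a bounded set. They also gave a version for lines in $\mathbb R^n$. Infinite families are relevant here because a cutter may project onto any half-space containing its fixed point set. The planar case of our criterion, Corollary 5.1(ii), is a counterpart of their theorem, and we do not claim as new the idea of confining a sequence by a convex set with suitable normals.

Replacing $A$, $Q_j$ and $T_j$ by $A/\|A\|$, $Q_j/\|A\|$ and $T_j(\|A\|\,\cdot)/\|A\|$ does not change (2). We therefore suppose that $\|A\|=1$. Put

$$(B_l,E_l,R_l):=\begin{cases}(\mathrm{Id},C_l,U_l),& l\le p,\\ (A,Q_{l-p},T_{l-p}),& l>p,\end{cases}$$

and $V_l:=\mathrm{Id}+B_l^*(R_l-\mathrm{Id})B_l$. We call $D_l:=B_l^{-1}(E_l)$ the *constraint sets*. Then $F=\bigcap_{l\in L}D_l$, and (2) reads

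$$x^{k+1}=\sum_{l\in L}\omega_l^k\big(x^k+\lambda_k(V_lx^k-x^k)\big). \tag{3}$$

The main theorem uses two assumptions.

**(A1)** All sets $E_l$ are bounded and all sets $D_l$ are nonempty.

**(A2)** $A$ is injective or $\operatorname{rank}A\ge m$.

Note that (A2) holds if $r=0$ or if $A$ has infinite rank.

## 4 Properties of Families Having the Constant Width Property

In this section $D_1,\dots,D_m\subseteq B(0,\rho)$, $\rho>0$, are nonempty compact convex subsets of $\mathbb R^n$, $n\ge2$. The function

$$h(u):=\min_{l\in L}\sigma_{D_l}(u)$$

is positively homogeneous and $\rho$-Lipschitz. A *spherical polygon* is a unit speed curve $\gamma:[0,|\gamma|]\to\mathbb S$ made of finitely many arcs of great circles, called its sides. We put

$$\Phi(\gamma):=\int_0^{|\gamma|}h(\gamma'(t))\,dt .$$

**Theorem 4.1** *The following conditions are equivalent:*

(a) *$\{D_l\}_{l\in L}$ has the CW property;*

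(b) *there is a $C^1$ function $f$ on a neighborhood of $\mathbb S$ such that every line $\nabla f(e)+\mathbb Re$, $e\in\mathbb S$, meets every $D_l$;*

(c) *$\Phi(\gamma)\ge0$ for every closed spherical polygon $\gamma$.*

The potential in Step 1 below is defined as in Rockafellar's theorem on cyclic monotonicity [19, Theorem 24.8]. Steps 2 and 3 resemble Bernard's two-step regularization of subsolutions of the Hamilton–Jacobi equation [20]. Step 4 is a variant of Maehara's construction of bodies of constant width [21].

*Proof* (a)⇒(b) The convex function $\sigma_W$ has the unique subgradient $a_W(u/\|u\|)$ at each $u\neq0$. Hence it is $C^1$ off the origin, and we can take $f=\sigma_W$.

(b)⇒(c) Since $\gamma'\perp\gamma$, the functional $\langle\gamma',\cdot\rangle$ is constant on the line $\nabla f(\gamma)+\mathbb R\gamma$. Thus $(f\circ\gamma)'\le\sigma_{D_l}(\gamma')$ for all $l$. Integration gives $\Phi(\gamma)\geq 0$.

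(c)⇒(a) Call a closed convex set *good* if, for each boundary point $x$ and each $l$, all outer normals at $x$ belong to the convex cone $\{t(x-z):t\ge0,\ z\in D_l\}$.

*Step 1.* Fix $e_0\in\mathbb S$, and let $\varphi(e)$ be the infimum of $\Phi$ over all spherical polygons from $e_0$ to $e$. Any two points of $\mathbb S$ are joined by an arc of length at most $\pi$. Together with (c) this gives $|\varphi|\le\pi\rho$. For any spherical polygon $\gamma$ we have

$$\varphi(\gamma(t))-\varphi(\gamma(0))\le\int_0^th(\gamma'(\tau))\,d\tau\le\rho t. \tag{4}$$

In particular, $\varphi$ is continuous.

*Step 2.* Let

$$K_1:=\{x:\langle x,e\rangle\le\varphi(e)+5\rho\ \text{ for all }e\in\mathbb S\}.$$

Then $B(0,\rho)\subseteq K_1\subseteq B(0,9\rho)$, and all the inequalities are strict at $0$. Let the inequality with index $e$ be active at $x\in K_1$. For a unit vector $u\perp e$ and $\gamma(t):=e\cos t+u\sin t$ we have

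$$\langle x,\gamma(t)-e\rangle\le\varphi(\gamma(t))-\varphi(e).$$

Applying (4), dividing by $t$ and letting $t\downarrow0$, we get $\langle x,u\rangle\le h(u)\le\sigma_{D_l}(u)$. Hence the orthogonal projection of $x$ onto $e^\perp$ belongs to that of $D_l$. This means that $x=z+te$ for some $z\in D_l$, and here

$$t=\langle x,e\rangle-\langle z,e\rangle\ge(4-\pi)\rho>0.$$

By Lemma 2.2, $K_1$ is good.

*Step 3.* Let $d:=19\rho$, so that $d>\operatorname{diam}K_1$, and let

$$K_2:=\{y:\|y-x\|^2\le d^2\ \text{ for all }x\in K_1\}.$$

This set is compact and convex, and all the inequalities are strict at $0$. Let $y\in K_2$ and $x\in K_1$ satisfy $\|y-x\|=d$. Since $K_1\subseteq B(y,d)$, the vector $x-y$ is an outer normal to $K_1$ at $x$. Thus $x-y=t(x-z)$ for some $z\in D_l$ and $t\geq 0$. We have $t>1$, because $x,z\in K_1$. Therefore $y-z=(1-1/t)(y-x)$ is a positive multiple of $y-x$. By Lemma 2.2, $K_2$ is good.

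For $e\in\mathbb S$ choose a maximizer $y(e)$ of $\langle e,\cdot\rangle$ on $K_2$. By Lemma 2.2,

$$de=\sum_\nu t_\nu(y(e)-x_\nu),\qquad t_\nu\ge0,\quad x_\nu\in K_1,\quad\|y(e)-x_\nu\|=d.$$

The triangle inequality gives $\sum_\nu t_\nu\ge1$. For $y\in K_2$, the inequality $\|y-x_\nu\|\le d$ means that $2\langle y(e)-x_\nu,y-y(e)\rangle\le-\|y-y(e)\|^2$. Summing with the weights $t_\nu$, we obtain $2d\langle e,y-y(e)\rangle\le-\|y-y(e)\|^2$, that is,

$$\|y-y(e)+de\|\le d\qquad\text{for all }y\in K_2,\ e\in\mathbb S. \tag{5}$$

*Step 4.* Put $a(e):=\frac12\big(y(e)+y(-e)+de\big)$, and let $W$ be the closed convex hull of $a(\mathbb S)$. For $e,e'\in\mathbb S$ we have $\langle e,y(e')\rangle\le\langle e,y(e)\rangle$. Inequality (5) for the direction $-e'$ and the point $y(-e)$ gives

$$\langle e,y(-e')+de'\rangle\le\langle e,y(-e)\rangle+d.$$

Adding these two inequalities, we get $\langle e,a(e')\rangle\le\langle e,a(e)\rangle$. Thus $\sigma_W(e)=\langle e,a(e)\rangle$. Since $a(e)-a(-e)=de$, the body $W$ has constant width $d$, and $a_W=a$.

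Fix $e$ and $l$. Since $K_2$ is good, $D_l$ contains points $y(e)-\tau e$ and $y(-e)+\tau'e$ with $\tau,\tau'>0$. Since $D_l\subseteq K_1$, the definition of $K_2$ gives $\tau,\tau'\le d$. The midpoint of these two points is $a(e)-\frac12(d+\tau-\tau')e$. It belongs to $D_l$ and to the diameter $a(e)-[0,d]e$. □

## 5 Boundedness Results

We return to the setting of Sect. 3. The upper bounds require neither boundedness of the sets, nor (A2), nor any condition on the control.

**Theorem 5.1** *Let all $D_l$ be nonempty and let $x^k$ be generated by (2) with QNE operators, arbitrary weights and $\lambda_k\in[0,1-\varepsilon]$, where $\varepsilon\in\,]0,1[$.*

(i) *We have $\|x^k\|^2\le\|x^0\|^2+k\rho^2/\alpha$, where $\rho:=\max_l\operatorname{dist}(0,D_l)$ and $\alpha$ is given in (1).*

(ii) *If each diameter of a body $W$ of constant width $d$ meets every $D_l$, then*

$$\operatorname{dist}(x^k,W)\le\max\{\operatorname{dist}(x^0,W),\,d/\varepsilon\}\qquad\text{for all }k.$$

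*Proof* By (3) and the convexity of $\|\cdot\|^2$ and $\operatorname{dist}(\cdot,W)$, it suffices to study one step $y=x+v$ with $v=\lambda_k(V_lx-x)$. By Lemma 2.1, inequality (1) holds for all $z\in D_l$.

(i) For $z=P_{D_l}0$ we get $\|y\|^2-\|x\|^2\le2\langle z,v\rangle-\alpha\|v\|^2\le\rho^2/\alpha$.

(ii) Let $t:=\operatorname{dist}(x,W)$. If $t=0$, then any $z\in D_l\cap W$ gives $\operatorname{dist}(y,W)\le\|x-z\|\le d$.

Let $t>0$, $a:=P_Wx$ and $e:=(x-a)/t$. Then $a=a_W(e)$, so $z:=a-\tau e\in D_l\cap W$ for some $\tau\in[0,d]$. If $t<d/\alpha$, then

$$\operatorname{dist}(y,W)\le\|x-z\|\le d/\alpha+d=d/\varepsilon.$$

If $t\ge d/\alpha$, we write (1) as $2(t+\tau)\langle e,v\rangle\le-(1+\alpha)\|v\|^2$ and obtain

$$\|y-a\|^2=t^2+2t\langle e,v\rangle+\|v\|^2\le t^2-\frac{\alpha t-\tau}{t+\tau}\|v\|^2\le t^2 .$$

In all cases $\operatorname{dist}(y,W)\le\max\{t,d/\varepsilon\}$. □

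For the converse we first construct a path to infinity and then operators which follow it. For $y,w$ in the space containing $E_l$ put

$$\mu_l(y,w):=\langle w,y\rangle-\sigma_{E_l}(w).$$

Under (A1) this function is continuous. It is positively homogeneous in $w$.

**Definition 5.1** A sequence $\{y^\nu\}_{\nu=0}^\infty\subseteq\mathcal H_1$ is an *escape path* if $\liminf_\nu\|Ay^\nu\|/\sqrt\nu>0$ and there are $\kappa,M>0$, indices $l_\nu\in L$ and vectors $w^\nu$ such that, for all $\nu$,

$$y^{\nu+1}=y^\nu-B_{l_\nu}^*w^\nu,\qquad0<\|w^\nu\|\le M,\qquad\mu_{l_\nu}(B_{l_\nu}y^{\nu+1},w^\nu)\ge\kappa\|w^\nu\|. \tag{6}$$

**Lemma 5.1** *Suppose that (A1) holds and that an escape path exists. Then for any admissible parameters there are continuous cutters $R_l$ with $\operatorname{Fix}R_l=E_l$, satisfying the DC principle, and a starting point $x^0$, such that the sequence (2) satisfies $\liminf_k\|x^k\|/\sqrt k>0$.*

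*Proof* The last inequality in (6) remains true if $y^{\nu+1}$ is replaced by $y^{\nu+1}+\theta B_{l_\nu}^*w^\nu$ with $\theta\ge0$. In particular, it holds on the whole segment $[y^{\nu+1},y^\nu]$. Dividing all steps into the same number of equal parts, we may therefore suppose that $M<\varepsilon\delta\kappa/2$. Discarding finitely many terms, we may also suppose that $B_lx\notin E_l$ for all $l$ whenever $\|x-y^\nu\|<\kappa/2$ for some $\nu$.

Call $w$ *safe for $l$ at $y$* if $\mu_l(y,w)>\|w\|^2$. This condition is open in $(y,w)$, and it implies $w\ne0$ and $y\notin E_l$. At any $y\notin E_l$ there are arbitrarily small safe vectors, namely $\theta(y-P_{E_l}y)$ with $\theta\in\,]0,1[$.

*The sequence.* We construct points $x^k$ and integers $\nu(k)$ such that

$$\|x^k-y^{\nu(k)}\|<\kappa/2 \tag{7}$$

and the points $Ax^k$ are distinct. Start with $x^0:=y^0$ and $\nu(0):=0$. Given $x^k$ and $\nu=\nu(k)$, we choose for each $l\in L_k$ a vector $w_l^k$ which is safe for $l$ at $B_lx^k$, and put

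$$x^{k+1}:=x^k-\lambda_k\sum_{l\in L_k}\omega_l^kB_l^*w_l^k. \tag{8}$$

If $l_\nu\in L_k$, take $w_{l_\nu}^k:=w^\nu/(\lambda_k\omega_{l_\nu}^k)$ and $\nu(k+1):=\nu+1$. This vector is safe, because its norm is less than $\kappa/2$, while (7) and the inequality in (6) at $y^\nu$ give

$$\mu_{l_\nu}(B_{l_\nu}x^k,w^\nu)\ge\tfrac\kappa2\|w^\nu\|.$$

If $l_\nu\notin L_k$, put $\nu(k+1):=\nu$. In both cases choose the remaining safe vectors so small that (7) holds for $k+1$. All these conditions are open, and $AB_l^*\ne0$. After a small change of one of the vectors $w_l^k$ we thus also have $Ax^{k+1}\notin\{Ax^0,\dots,Ax^k\}$.

Since the control is intermittent, $\nu(k+s)\ge\nu(k)+1$. By (7), $\liminf_k\|Ax^k\|/\sqrt k>0$, and the same holds for $\|x^k\|$.

*The operators.* Fix $l$ and write $P:=P_{E_l}$. The points $B_lx^k$ with $l\in L_k$ are distinct and their norms tend to infinity. Hence they are the centers of pairwise disjoint closed balls $N_k$, of radii at most $1$, such that $w_l^k$ is safe for $l$ at every point of $N_k$. A bounded set meets only finitely many of these balls. Let $\chi_k:N_k\to[0,1]$ be continuous, equal to $1$ at the center and to $0$ on the boundary. Define

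$$R_ly:=\begin{cases}(1-\chi_k(y))Py+\chi_k(y)(y-w_l^k),&y\in N_k,\\ Py,&y\notin\bigcup_kN_k.\end{cases}$$

This operator is continuous. Let $y\in N_k$, $w:=w_l^k$ and $z\in E_l$. The inequality $\langle y-q,z-q\rangle\le0$ holds for $q=Py$ and, since $w$ is safe, for $q=y-w$. Its left-hand side is convex in $q$, so it holds for $q=R_ly$. Moreover, $\langle w,y-Py\rangle\ge\mu_l(y,w)>\|w\|^2$. This yields $\langle w,y-R_ly\rangle\ge\|w\|^2$, and so

$$\|R_ly-y\|\ge\|w_l^k\|>0\qquad\text{for }y\in N_k. \tag{9}$$

Thus $R_l$ is a cutter with $\operatorname{Fix}R_l=E_l$. By (9), a bounded sequence along which $R_l-\mathrm{Id}$ tends to $0$ lies eventually outside all the balls, where $R_l=P$. Hence $R_l$ satisfies the DC principle. Finally, $(R_l-\mathrm{Id})B_lx^k=-w_l^k$ for $l\in L_k$, so (8) is the iteration (2). □

**Lemma 5.2** *If (A1) holds, $\operatorname{rank}A\ge m$ and $F=\emptyset$, then an escape path exists.*

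*Proof* The proximity function $\frac12\sum_l\operatorname{dist}^2(B_lx,E_l)$ is convex and continuous. It is coercive because $C_1$ is bounded. Let $\bar x$ be a minimizer, and put

$$w_l:=B_l\bar x-P_{E_l}B_l\bar x,\qquad v_l:=B_l^*w_l.$$

The gradient vanishes at $\bar x$, so $\sum_lv_l=0$. Since $F=\emptyset$, the set $\Lambda:=\{l:w_l\ne0\}$ is nonempty. As $\sigma_{E_l}(w_l)=\langle w_l,P_{E_l}B_l\bar x\rangle$, we have

$$\mu_l(B_ly,w_l)=\|w_l\|^2+\langle v_l,y-\bar x\rangle. \tag{10}$$

The vectors $v_l$ span a space of dimension at most $m-1$. Hence the range of $A^*$ contains a unit vector $e$ orthogonal to all of them, and $Ae\ne0$. Fix $l_*\in\Lambda$ and a vector $b$ with $B_{l_*}^*b=e$. For $\eta\in\,]0,1[$ define

$$t_0:=1,\qquad t_{N+1}:=t_N+\eta^2/t_N.$$

The path consists of rounds. Round $N$ starts at $\bar x+t_Ne$ and makes one step for each $l\in\Lambda$, with the vector $\eta\tilde w_l$, where

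$$\tilde w_{l_*}:=w_{l_*}-\frac{\eta}{t_N}b,\qquad\tilde w_l:=w_l\ \text{ for }l\ne l_*.$$

Since $\sum_{l\in\Lambda}v_l=0$, the round ends at $\bar x+t_{N+1}e$.

Each point $y$ of this round has the form $\bar x+t_Ne+O(\eta)$, with constants independent of $N$ and $\eta$. By (10), $\mu_l(B_ly,w_l)=\|w_l\|^2+O(\eta)$. Since $\|y\|=O(t_N)$ and $E_l$ is bounded, replacing $w_l$ by $\tilde w_l$ changes this value by $O(\eta)$. Also $\|\tilde w_l\|=\|w_l\|+O(\eta)$. Consequently, for a small fixed $\eta$, (6) holds with $\kappa:=\frac12\min_{l\in\Lambda}\|w_l\|$. The required growth follows because $t_N^2\ge2\eta^2N$, a round has at most $m$ steps, and $Ae\ne0$. □

**Lemma 5.3** *Suppose that (A1) holds, $\mathcal H_1=\mathbb R^n$ with $n\ge2$, and $A$ is injective. If $\{D_l\}_{l\in L}$ does not have the CW property, then an escape path exists.*

*Proof* The sets $D_l$ are compact, and we use the notation of Sect. 4. By Theorem 4.1 there are a closed spherical polygon $\gamma$ and $\beta>0$ such that

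$$c:=-\Phi(\gamma)-2\beta|\gamma|>0.$$

Extend $\gamma$ periodically. For a small $\eta>0$ put

$$\xi(t):=\frac1\eta-\int_0^t\big(h(\gamma'(\tau))+2\beta\big)\,d\tau,\qquad\xi_N:=\frac1\eta+Nc.$$

On the $N$th lap $[N|\gamma|,(N+1)|\gamma|]$ we have $|\xi(t)-\xi_N|\le(\rho+2\beta)|\gamma|$. Thus $\xi_N/2\le\xi(t)\le2\xi_N$ there, if $\eta$ is small. On this lap divide each side of $\gamma$ into $\lceil\xi_N/\eta\rceil$ equal parts. Let $t_0<t_1<\cdots$ be all the division points, including the vertices, and set

$$y^\nu:=-\xi(t_\nu)\gamma(t_\nu),\qquad v^\nu:=y^\nu-y^{\nu+1}.$$

For fixed $\eta$ the first $N$ laps contain $O(N^2)$ points. Since $A$ is bounded below, $\liminf_\nu\|Ay^\nu\|/\sqrt\nu>0$.

Fix $\nu$ and write $\tau:=t_{\nu+1}-t_\nu$, $\xi:=\xi(t_{\nu+1})$, $\tilde\xi:=\xi(t_\nu)$ and $e:=\gamma(t_{\nu+1})$. Let $u$ be the left derivative of $\gamma$ at $t_{\nu+1}$. In the following estimates the constants depend only on $\gamma$, $\rho$ and $\beta$. By construction, $\xi\tau=O(\eta)$ and $1/\xi=O(\eta)$. Furthermore,

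$$\gamma(t_\nu)=e\cos\tau-u\sin\tau,\qquad\tilde\xi=\xi+\tau(h(u)+2\beta)+O(\tau^2).$$

It follows that $\tilde\xi\cos\tau-\xi=\tau\big(h(u)+2\beta+O(\eta)\big)$, and therefore

$$v^\nu=(\tilde\xi\sin\tau)\,u-(\tilde\xi\cos\tau-\xi)\,e=\xi\tau\big(u+O(\eta)\big),$$

$$\langle v^\nu,y^{\nu+1}\rangle=\xi(\tilde\xi\cos\tau-\xi)=\xi\tau\big(h(u)+2\beta+O(\eta)\big).$$

Since $h$ is Lipschitz and positively homogeneous, we can fix $\eta$ so small that, for all $\nu$,

$$0<\|v^\nu\|\le1,\qquad\langle v^\nu,y^{\nu+1}\rangle\ge h(v^\nu)+\beta\|v^\nu\|. \tag{11}$$

It remains to lift these steps to the spaces containing the sets $E_l$. The operator $B_l^*$ is onto, so the function

$$g(v):=\inf\{\sigma_{E_l}(w):B_l^*w=v\}$$

satisfies $\sigma_{D_l}\le g<\infty$ and is sublinear. It is therefore the support function of the set

$$\{x:\langle v,x\rangle\le g(v)\text{ for all }v\}=\{x:\langle w,B_lx\rangle\le\sigma_{E_l}(w)\text{ for all }w\}=D_l.$$

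Thus for each $v\in\mathbb S$ there is $w$ with $B_l^*w=v$ and $\sigma_{E_l}(w)<\sigma_{D_l}(v)+\beta/2$. If $G$ is a linear right inverse of $B_l^*$, then $w+G(v'-v)$ has the same property for all $v'$ near $v$. By the compactness of $\mathbb S$ and by homogeneity, there is $M$ such that, for all $l$ and $v$, some $w$ satisfies

$$B_l^*w=v,\qquad\|w\|\le M\|v\|,\qquad\sigma_{E_l}(w)\le\sigma_{D_l}(v)+\tfrac\beta2\|v\|.$$

Choose $l_\nu$ with $\sigma_{D_{l_\nu}}(v^\nu)=h(v^\nu)$, and let $w^\nu$ be such a vector for $l_\nu$ and $v^\nu$. Then (11) gives (6) with $\kappa:=\beta/(2M)$. □

We can now prove the main result.

**Theorem 5.2** *Suppose that (A1) and (A2) hold, and fix any admissible parameters.*

(i) *If the constraint sets $C_1,\dots,C_p,A^{-1}(Q_1),\dots,A^{-1}(Q_r)$ have the CW property, then the sequence (2) is bounded for every starting point and all QNE operators with $\operatorname{Fix}U_i=C_i$ and $\operatorname{Fix}T_j=Q_j$.*

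(ii) *Otherwise, there are continuous cutters with these fixed point sets, satisfying the DC principle, a starting point and constants $c_1,c_2>0$ such that*

$$c_1\sqrt k\le\|x^k\|\le c_2\sqrt k\qquad\text{for all large }k.$$

(iii) *If $m\le\dim\mathcal H_1$, in particular if $\mathcal H_1$ is infinite-dimensional, then the constraint sets have the CW property if and only if $F\ne\emptyset$.*

*Proof* Part (i) and the upper bound in (ii) follow from Theorem 5.1.

Let $m\le\dim\mathcal H_1$. Then $\operatorname{rank}A\ge m$ by (A2). If $F\ne\emptyset$, the CW property holds by Example 2.1. If $F=\emptyset$, then Lemmas 5.2 and 5.1 give a sequence as in (ii), and the CW property fails by (i). This proves (iii), and also (ii) in the present case.

Let $n:=\dim\mathcal H_1<m$. Then $A$ is injective by (A2). If $n=1$, the CW property always holds, with $W$ an interval containing all $D_l$. If $n\ge2$, then (ii) follows from Lemmas 5.3 and 5.1. □

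**Remark 5.1** The criterion does not depend on the control, the weights or the relaxation parameters. The proof of Lemma 5.1 uses no upper bound on $\lambda_k$. Hence (ii) also applies to the versions of (2) for cutters with $\lambda_k\in[\varepsilon,2-\varepsilon]$. By the reductions in [6, Sect. 6], it covers the methods of [3–5]. By (9), the operators constructed satisfy $\|R_ly-y\|\ge c\operatorname{dist}(y,E_l)$ on each bounded set, with $c>0$ depending on the set. So linear regularity of the operators on bounded sets does not prevent the escape.

**Corollary 5.1** *Let $D_1,\dots,D_m$ be nonempty compact convex subsets of $\mathbb R^n$.*

(i) *If they have the CW property, then any $n$ or fewer of them have a common point.*

(ii) *For $n=2$ they have the CW property if and only if they intersect pairwise.*

*Proof* (i) The CW property passes to subfamilies. Apply Theorem 5.2(iii) with $r=0$.

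(ii) Necessity follows from (i). If the sets intersect pairwise, then $h(u)+h(-u)\ge0$. Hence the odd function $g(u):=\frac12(h(u)-h(-u))$ satisfies $g\le h$. Let $e(\theta):=(\cos\theta,\sin\theta)$. A closed spherical polygon has the form $\gamma(t)=e(\theta(t))$, where $\theta'=\pm1$ and $\theta(|\gamma|)-\theta(0)\in2\pi\mathbb Z$. Therefore

$$\Phi(\gamma)\ge\int_0^{|\gamma|}g(\gamma'(t))\,dt=\int_{\theta(0)}^{\theta(|\gamma|)}g(e'(\theta))\,d\theta=0,$$

because $g(e'(\theta+\pi))=-g(e'(\theta))$. Now Theorem 4.1 applies. □

## 6 Examples

We first show that Corollary 5.1(i) has no converse for $n\ge3$.

**Example 6.1** *For $n\ge3$ the facets of a regular $n$-simplex do not have the CW property.* Consider the simplex

$$\Big\{\xi\in\mathbb R^{n+1}:\xi_i\ge0,\ \sum_{i=0}^n\xi_i=1\Big\}$$

in its affine hull, with the origin at the barycenter. Then $\mathbb S$ consists of the unit vectors $e$ with $\sum_ie_i=0$.

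Suppose that a line of direction $e$ meets all facets. It cuts the simplex in a segment $[b,a]$ with $a-b=te$, $t\ge0$. Each coordinate is nonnegative on this segment and vanishes somewhere on it, so it vanishes at an endpoint. Thus $a$ and $b$ have disjoint supports, which forces

$$a=a(e):=e^+\Big/\sum_ie_i^+,$$

where $e^+$ is the positive part of $e$. Conversely, the line $a(e)+\mathbb Re$ contains $a(-e)$, and so it meets all facets.

A function $f$ as in Theorem 4.1(b) would therefore satisfy $df=\langle a(e),de\rangle$ on $\mathbb S$. Consider the nonempty open subset of $\mathbb S$ given by $e_0>e_1>0$, $e_2,\dots,e_n<0$ and $e_2\ne e_3$. On this subset

$$\langle a(e),de\rangle=\frac{e_0\,de_0+e_1\,de_1}{e_0+e_1}.$$

The exterior derivative of this form is $(e_0-e_1)(e_0+e_1)^{-2}\,de_0\wedge de_1$. It does not vanish, since $de_0$ and $de_1$ are linearly independent on $\mathbb S$ where $e_2\ne e_3$. Hence no such $f$ exists.

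The next lemma supplies families which do have the CW property.

**Lemma 6.1** *Let $G_i:=\{x\in\mathbb R^n:\langle u_i,x\rangle\le\beta_i\}$, where $n\geq 2$, $u_i\in\mathbb S$ and $i=1,\dots,N$. Suppose that for every $e\in\mathbb S$ there is a point $z(e)$ with $\langle u_i,z(e)\rangle<\beta_i$ for all $i$ such that $u_i\perp e$. Then there is $\rho_0$ such that the sets $G_i\cap B(0,\rho)$ have the CW property for all $\rho\ge\rho_0$. Moreover, one $\rho_0$ serves for all data in a neighborhood of $(u_i,\beta_i)_{i=1}^N$.*

*Proof* For $e\in\mathbb S$ choose $c_e<1$ such that the cap $\{x\in\mathbb S:\langle e,x\rangle\ge c_e\}$ meets only those hyperplanes $u_i^\perp$ which contain $e$. Let $\psi_e\ge0$ be a smooth function on $\mathbb R$ which vanishes on $]-\infty,c_e]$ and is positive at $1$. Put $f_e:=\psi_e(\langle e,\cdot\rangle)$. For $x\in\mathbb S\cap u_i^\perp$ we have

$$\langle\nabla f_e(x),u_i\rangle=\psi_e'(\langle e,x\rangle)\langle e,u_i\rangle=0.$$

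By compactness there are finitely many $e^\nu$ with $\sum_\nu f_{e^\nu}>0$ on $\mathbb S$. In a neighborhood of $\mathbb S$ define

$$\chi_\nu:=f_{e^\nu}\Big/\sum_{\nu'}f_{e^{\nu'}},\qquad f(x):=\sum_\nu\chi_\nu(x)\langle z(e^\nu),x\rangle.$$

Let $e\in\mathbb S\cap u_i^\perp$. Then $\langle\nabla\chi_\nu(e),u_i\rangle=0$, and $\chi_\nu(e)>0$ only if $u_i\perp e^\nu$. Hence

$$\langle\nabla f(e),u_i\rangle=\sum_\nu\chi_\nu(e)\langle z(e^\nu),u_i\rangle<\beta_i.$$

Thus for all $e\in\mathbb S$ and all $i$ there is $t\in\mathbb R$ with $\langle u_i,\nabla f(e)+te\rangle<\beta_i$, the case $\langle u_i,e\rangle\ne0$ being trivial. The same $t$ works for nearby $e$, $u_i$ and $\beta_i$. By the compactness of $\mathbb S$, the points $\nabla f(e)+te$ can be taken in one ball $B(0,\rho_0)$ for all $e$ and all nearby data. The claim follows from Theorem 4.1. □

**Example 6.2** *For every $n\ge2$ there are $n+1$ compact convex sets in $\mathbb R^n$ with the CW property and without a common point.* Let $u_0,\dots,u_n\in\mathbb S$ be the vertices of a regular simplex centered at $0$, and let $\beta_i:=-1$. The half-spaces $G_i$ have no common point, because $\sum_iu_i=0$. The vectors $u_i$ orthogonal to a given $e\in\mathbb S$ are linearly independent, so Lemma 6.1 applies to the sets $G_i\cap B(0,\rho)$ with large $\rho$.

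By Corollary 5.1(i), any $n$ of these sets have a common point. Their intersection pattern is therefore that of the facets in Example 6.1. Yet for $n\ge3$ the two families fall under opposite cases of Theorem 5.2.

**Example 6.3** *For every $n\ge3$ and every $N$ there is a finite family of compact convex sets in $\mathbb R^n$ without the CW property, any $N$ members of which have this property.* Let $h_0$ and $\Phi_0$ correspond to the facets in Example 6.1. By Theorem 4.1 there are a closed spherical polygon $\gamma$ and $\kappa>0$ with $\Phi_0(\gamma)+2\kappa|\gamma|<0$. For $u\in\mathbb S$ put

$$G_u:=\{x:\langle u,x\rangle\le h_0(u)+\kappa\}.$$

Since the line $a(e)+\mathbb Re$ meets all facets, we have $\langle u,a(e)\rangle\le h_0(u)$ for $u\perp e$. Hence Lemma 6.1 applies to any $N$ of the half-spaces $G_u$, repetitions being allowed. As $h_0$ is continuous and $\mathbb S^N$ is compact, there is one $\rho$ such that any $N$ of the sets $D_u:=G_u\cap B(0,\rho)$ have the CW property.

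For $u,u'\in\mathbb S$ we have

$$\sigma_{D_u}(u')\le h_0(u)+\kappa+\rho\|u'-u\|.$$

Let $u$ run over a sufficiently fine finite net in $\mathbb S$. The function $h$ of the resulting finite family then satisfies $h\le h_0+2\kappa$ on $\mathbb S$. Thus $\Phi(\gamma)<0$, and the family does not have the CW property.

**Example 6.4** *In Theorem 5.2(ii), neither (A2) nor the boundedness of the sets can be omitted.* Let $A:\mathbb R^2\to\mathbb R$ be the first coordinate, $C_1:=[-1,1]\times\{0\}$, $Q_1:=\{-1\}$ and $Q_2:=\{1\}$. No vertical segment meets both lines $A^{-1}(Q_j)$, so the CW property fails. If $\lambda_k\le\frac12$, then the step in (3) corresponding to $Q_j$ moves the point horizontally towards $A^{-1}(Q_j)$ without crossing this line. Hence no step increases the distance to $C_1$, and all sequences (2) are bounded.

Next, take $r=0$ and the two lines as $C_1$ and $C_2$. A QNE operator whose fixed point set is a line preserves the projection onto that line. The steps are again horizontal, and the same argument gives boundedness.

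## 7 Conclusions

Under (A1) and (A2) we have determined for which sets the block-iterative method is bounded for all QNE operators representing them. The criterion is the CW property, and when it fails the worst-case growth has the order $\sqrt k$ (Theorem 5.2). Under the same assumptions, in infinite-dimensional spaces, the hypothesis $F\ne\emptyset$ of [6, Corollary 5.1] is necessary even for a guarantee of boundedness. In $\mathbb R^n$ the CW property of compact convex sets is strictly weaker than consistency. It has Helly number $2$ in the plane (Corollary 5.1) and no finite Helly number for $n\ge3$ (Example 6.3).

We do not assert convergence in the inconsistent case. For unbounded sets, and for non-injective operators of rank less than $m$, the CW property remains sufficient by Theorem 5.1, but we have not obtained a characterization.
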